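\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Nested-Interval Proof of the Convergence Rate of Gaussian Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Belief Propagation (BP) algorithm estimates the marginal means of a Gaussian Markov network by exchanging messages between neighbouring nodes. Zhang and Fu showed that, for a walk-summable model, the errors decay exponentially at a rate bounded by the spectral radius of the matrix of absolute partial correlations. This paper proves their theorem by one short induction on the original graph, with no unwrapped tree, no walk-sum expansion and no appeal to the exactness of BP on trees. Each BP update is read as the fixed point of a scalar affine map that sends an interval into a shorter subinterval. This shows at once that the update is well defined and that the error bound holds.
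\end{abstract}

\begin{IEEEkeywords}
Gaussian belief propagation, Markov networks, walk summability, convergence rate, Jacobi iteration.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Pearl's Belief Propagation (BP) algorithm \cite{Pearl} lets the nodes of a Markov network estimate their marginal densities using only local communication. It is exact on acyclic graphs, but on loopy graphs its convergence requires further assumptions. For Gaussian models, Weiss and Freeman \cite{Weiss} proved that the estimated means tend to the true means if the information matrix is diagonally dominant. Malioutov, Johnson and Willsky \cite{Malioutov} weakened this assumption to walk summability.

Zhang and Fu \cite[Theorem 1]{ZF} showed that, under walk summability, the error after $k$ iterations is at most $C\rho^k$, where $\rho<1$ is the spectral radius of the matrix of absolute partial correlations. Their final estimate is brief, but it rests on the theory of \cite{Weiss,Malioutov}. One has to unwrap the graph into a tree, identify the iterates on the two graphs, and know that BP is exact on the tree. One then needs the tree model to be walk-summable and its walks to correspond to walks in the original graph.

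The other proofs of such bounds known to us also use the unwrapped tree. Moallemi and Van Roy \cite{MVR} had earlier obtained an exponential rate for convex pairwise factors under scaled diagonal dominance, by perturbing the initial messages and expanding the inverse Hessian on the tree. That method was extended to nonconvex factors in \cite{ZF2}. Zhang, Cai and Fu \cite[Corollary 1]{ZCF} obtained the explicit bound (\ref{eq:rate}) below. They control the denominators by one induction, form an error system on the tree, and track it with two auxiliary sequences, which also yield finer bounds. A recent error estimate for functional models \cite{RA} again uses walk sums on the tree.

Our contribution is a proof that needs none of these constructions. Around each true mean we place a sequence of intervals shrinking by the factor $\rho$, and we check that BP respects them. The only results quoted in the proof are the Perron--Frobenius theorem and the intermediate value theorem.

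The ingredients have precedents. Nested boxes in a weighted maximum norm are a standard tool for Jacobi-type iterations \cite{BT}, and boxes have been propagated through BP updates to bound discrete marginals \cite{MK}. A relation between Gaussian BP and the Jacobi method is described in \cite{Bickson}. The maps (\ref{eq:f}) below appear as conditional minimisers in \cite[Theorem 1]{ZF2}, where their slopes are bounded to prove well-posedness. The step we have not seen elsewhere is to bound the images of the intervals under these maps, which gives well-posedness and the rate together.

Section~\ref{sec2} states the algorithm, and Section~\ref{sec3} extracts a weight vector from walk summability. The proof is in Section~\ref{sec4}. Section~\ref{sec5} works out two examples, and Section~\ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}
Let $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ be an undirected graph on $\mathcal{V}=\{1,\ldots,n\}$, and let $\mathcal{N}_i$ be the set of neighbours of node $i$. Consider the density
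\begin{align*}
p(x)\propto\exp\{-\tfrac12x^TAx+b^Tx\},
\end{align*}
where $A=\{a_{ij}\}$ is symmetric and positive definite, and $a_{ij}=0$ for distinct non-adjacent nodes. As in the definition of walk summability in \cite{ZF}, the variables are scaled so that $a_{ii}=1$. With $R=\{r_{ij}\}=I-A$, the mean vector $\mu=A^{-1}b$ satisfies
\begin{align}
\mu_i=b_i+\sum_{v\in\mathcal{N}_i}r_{iv}\mu_v. \label{eq:mu}
\end{align}

In iteration $k\ge0$ of Gaussian BP, node $i$ forms, for each $j\in\mathcal{N}_i$,
\begin{align}
a_{i\to j}(k)&=1+\sum_{v\in\mathcal{N}_i\backslash j}\mathbf{a}_{v\to i}(k-1), \label{eq:a}\\
b_{i\to j}(k)&=b_i+\sum_{v\in\mathcal{N}_i\backslash j}\mathbf{b}_{v\to i}(k-1), \label{eq:b}
\end{align}
and sends node $j$ the message
\begin{align}
\mathbf{a}_{i\to j}(k)=-\frac{r_{ji}r_{ij}}{a_{i\to j}(k)},\ \ 
\mathbf{b}_{i\to j}(k)=\frac{r_{ji}b_{i\to j}(k)}{a_{i\to j}(k)}. \label{eq:msg}
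\end{align}
Its estimate of $\mu_i$ is
\begin{align}
\mu_i(k)=\frac{b_i+\sum_{v\in\mathcal{N}_i}\mathbf{b}_{v\to i}(k-1)}{1+\sum_{v\in\mathcal{N}_i}\mathbf{a}_{v\to i}(k-1)}. \label{eq:est}
\end{align}
We set $\mathbf{a}_{v\to i}(-1)=\mathbf{b}_{v\to i}(-1)=0$, which gives the initialisation $a_{i\to j}(0)=1$, $b_{i\to j}(0)=b_i$ of \cite{ZF}. The task is to show that no denominator vanishes and to bound $|\mu_i(k)-\mu_i|$.

\section{Walk Summability}\label{sec3}
Write $\bar R=\{|r_{ij}|\}$, and let $\rho=\rho(\bar R)$ be its spectral radius. Inequalities and absolute values of vectors are taken entrywise.

\begin{defn}\label{def:1}
\cite{Malioutov,ZF} The matrix $A$ is {\em walk-summable} if, for all $i,j$, the sum of $|r_{w_0w_1}\cdots r_{w_{l-1}w_l}|$ over all walks $(w_0,\ldots,w_l)$ from $i$ to $j$ is finite. In matrix notation, $\sum_{l\ge0}\bar R^l$ converges.
\end{defn}

We use this assumption through one standard consequence.

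\begin{lem}\label{lem:u}
If $A$ is walk-summable, then $\rho<1$ and there is a vector $u$ with
\begin{align}
u>0,\quad \bar Ru\le\rho u,\quad |\mu|\le u. \label{eq:u}
\end{align}
\end{lem}
\begin{IEEEproof}
By the Perron--Frobenius theorem \cite[Theorem 8.4.4]{HJ}, an irreducible nonnegative matrix has a positive eigenvector whose eigenvalue is its spectral radius. Being symmetric, $\bar R$ is block diagonal after the nodes are reordered, each block being irreducible or a $1\times1$ zero. Stack such eigenvectors for the blocks, and scale the result until $|\mu|\le u$. Finally, $\rho<1$ because $\bar R^l\to0$.
\end{IEEEproof}

\section{Convergence Rate Analysis}\label{sec4}
Let $A$ be walk-summable and let $u$ satisfy (\ref{eq:u}). If $\rho=0$, then $R=0$, every denominator equals $1$, and $\mu_i(k)=b_i=\mu_i$. We may therefore assume $0<\rho<1$.

\subsection{Nested Intervals}
For $i\in\mathcal{V}$ and $k\ge0$, put
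\begin{align*}
J_i(k)=[\mu_i-\rho^ku_i,\ \mu_i+\rho^ku_i].
\end{align*}
Then $0\in J_i(0)$, and $J_i(k+1)$ is a strictly shorter subinterval of $J_i(k)$. If $x_v\in J_v(k)$ for all $v\in\mathcal{N}_i$, then
\begin{align}
b_i+\sum_{v\in\mathcal{N}_i}r_{iv}x_v\in J_i(k+1), \label{eq:jacobi}
\end{align}
since by (\ref{eq:mu}) this number differs from $\mu_i$ by at most $\rho^k(\bar Ru)_i\le\rho^{k+1}u_i$. This is the usual estimate for one Jacobi step. The following observation carries it over to BP.

\begin{lem}\label{lem:fix}
If the map $x\mapsto\beta+(1-\alpha)x$ sends $J_i(k)$ into $J_i(k+1)$, then $\alpha>0$ and $\beta/\alpha\in J_i(k+1)$.
\end{lem}
\begin{IEEEproof}
Comparing lengths gives $|1-\alpha|<1$, so $\alpha>0$. The map sends $J_i(k)$ into itself, so it has a fixed point there by the intermediate value theorem. That point equals $\beta/\alpha$ and, being its own image, lies in $J_i(k+1)$.
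\end{IEEEproof}

\subsection{Main Result}

\begin{thm}\label{thm:1}
Let $A$ be walk-summable and let $u$ satisfy (\ref{eq:u}). Then all denominators in (\ref{eq:msg}) and (\ref{eq:est}) are positive, and
\begin{align}
|\mu_i(k)-\mu_i|\le\rho^{k+1}u_i \label{eq:rate}
\end{align}
for all $i\in\mathcal{V}$ and $k\ge0$. In particular, $|\mu_i(k)-\mu_i|\le\rho(\bar R)^kC$ with $C=\max_iu_i$.\footnote{This is Theorem 1 of \cite{ZF}. In the arXiv version, the exponent $k$ is missing from the displayed statement but present in the proof. The bound (\ref{eq:rate}) implies both readings.}
\end{thm}

\begin{IEEEproof}
Represent each message by the affine map
\begin{align}
f_{i\to j}^{(k)}(y)=\frac{b_{i\to j}(k)+r_{ij}y}{a_{i\to j}(k)},\qquad f_{i\to j}^{(-1)}=0, \label{eq:f}
\end{align}
which is node $i$'s estimate of its mean given $x_j=y$. By (\ref{eq:msg}),
\begin{align}
r_{iv}f_{v\to i}^{(k-1)}(x)=\mathbf{b}_{v\to i}(k-1)-\mathbf{a}_{v\to i}(k-1)x. \label{eq:id}
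\end{align}
We show by induction on $k\ge0$ that, for all adjacent $v$ and $i$, the map $f_{v\to i}^{(k-1)}$ is well defined and
\begin{align}
f_{v\to i}^{(k-1)}\big(J_i(k)\big)\subseteq J_v(k). \label{eq:ind}
\end{align}
For $k=0$ this says that $0\in J_v(0)$.

Assume (\ref{eq:ind}) for $k$. Fix $i$, a neighbour $j$, and a point $y\in J_j(k+1)\subset J_j(k)$. By (\ref{eq:ind}) and (\ref{eq:jacobi}), the map
\begin{align*}
x\mapsto b_i+r_{ij}y+\sum_{v\in\mathcal{N}_i\backslash j}r_{iv}f_{v\to i}^{(k-1)}(x)
\end{align*}
sends $J_i(k)$ into $J_i(k+1)$. By (\ref{eq:id}), (\ref{eq:a}) and (\ref{eq:b}), it has the form in Lemma~\ref{lem:fix}, with $\alpha=a_{i\to j}(k)$ and $\beta=b_{i\to j}(k)+r_{ij}y$. Hence $a_{i\to j}(k)>0$ and $f_{i\to j}^{(k)}(y)=\beta/\alpha\in J_i(k+1)$. This completes the induction.

For the same reason, the map
\begin{align*}
x\mapsto b_i+\sum_{v\in\mathcal{N}_i}r_{iv}f_{v\to i}^{(k-1)}(x)
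\end{align*}
sends $J_i(k)$ into $J_i(k+1)$. Its $\beta$ and $\alpha$ are the numerator and denominator of (\ref{eq:est}). By Lemma~\ref{lem:fix}, the denominator is positive and $\mu_i(k)\in J_i(k+1)$, which is (\ref{eq:rate}).
\end{IEEEproof}

\begin{rem}\label{rem:1}
The argument also gives the entrywise estimate reached inside the proof in \cite{ZF}. The only properties of the radii $d(k)=\rho^ku$ used above are
\begin{align*}
|\mu|\le d(0),\qquad \bar Rd(k)\le d(k+1)<d(k).
\end{align*}
Since $\mu=\sum_{l\ge0}R^lb$, they also hold for $d(k)=\sum_{l\ge k}\bar R^l|b|+\varepsilon\rho^ku$ with any $\varepsilon>0$. Thus $|\mu(k)-\mu|\le d(k+1)$, and letting $\varepsilon\to0$ yields
\begin{align}
|\mu(k)-\mu|\le\sum_{l>k}\bar R^l|b|. \label{eq:tail}
\end{align}
\end{rem}

\section{Illustrating Examples}\label{sec5}
The first example shows that, for given $k$ and $\rho\in(0,1)$, the factor $\rho^{k+1}$ in (\ref{eq:rate}) cannot be lowered uniformly over all graphs. Take the complete graph on $m+1$ nodes, with $r_{ij}=\rho/m$ for $i\ne j$ and $b_i=1-\rho$. Then $\mu_i=1$, and we may take $u_i=1$. The quantities (\ref{eq:a}) and (\ref{eq:b}) have the same values $\alpha_k$ and $\beta_k$ on every edge, where $\alpha_0=1$, $\beta_0=1-\rho$ and
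\begin{align*}
\alpha_k=1-\frac{(m-1)\rho^2}{m^2\alpha_{k-1}},\ \ 
\beta_k=1-\rho+\frac{(m-1)\rho\beta_{k-1}}{m\alpha_{k-1}}.
\end{align*}
By induction on $k$, we have $\alpha_k\to1$ and $\beta_k\to1-\rho^{k+1}$ as $m\to\infty$. The denominator and numerator of (\ref{eq:est}) are the same expressions with $m-1$ replaced by $m$. Hence $|\mu_i(k)-\mu_i|\to\rho^{k+1}u_i$.

The second example explains why our constant differs from the value $C'=\max_i(\sum_{l\ge1}\bar R^l|b|)_i$ named at the end of the proof in \cite{ZF}. Take the path on five nodes, with $r_{ij}=1/2$ on each edge and $b=(1,0,0,0,1)^T$. Then $\mu_i=2$ for all $i$ and $\rho=\sqrt3/2$, and we may take $u=2(1,\sqrt3,2,\sqrt3,1)^T$. Since $b_2=b_3=b_4=0$, we have $\mu_3(1)=0$. The error is $2$, within our bound $\rho^2u_3=3$. However, $C'=\max_i(\mu_i-b_i)=2$ gives $\rho C'=\sqrt3<2$, so $C'$ is too small. The cause is that the maximum-norm gain of $\bar R$ can exceed $\rho$. The theorem in \cite{ZF} asserts only that some constant exists, and is unaffected.

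\section{Conclusions}\label{sec6}
We have given an elementary proof that the Gaussian BP means of a walk-summable model converge at least as fast as $\rho(\bar R)^k$. Each BP update solves a scalar fixed-point equation whose right-hand side is a Jacobi step, so the intervals that confine the Jacobi iterates confine the BP estimates as well. The induction does not use the symmetry of $A$. It therefore applies unchanged to the nonsymmetric solver of \cite{ZCF} whenever $\rho<1$ and a vector satisfying (\ref{eq:u}) exists. A natural question is whether intervals attached to directed edges can capture, as simply, the faster convergence observed on sparse graphs in \cite{ZF}.

\end{document}
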